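\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\low}{\operatorname{low}}

\title{One Deterministic Stack Predicts Every Context-Free Source,\\ at a Price of $\Theta(\log^2 n)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic finite controller with one stack recognizes only a proper subclass of the context-free languages. This limit has shaped the design of stack-augmented neural networks. We show that it disappears when the task is to predict the next letter. For every weighted context-free grammar with $N$ nonterminals, however ambiguous, a deterministic reservoir stack machine with $O(\varepsilon^{-2}\log n\,\log(Nn))$ binary neurons predicts words of length $n$ over a fixed alphabet within $\varepsilon$ bits per letter of the optimal log loss. We also show that this amount of memory is necessary. For small constant $\varepsilon$, some grammars force every predictor with one stack to use $\Omega(\log n\,\log N)$ bits of control, even if it knows the grammar and has unlimited computing time. For grammars of polynomial size, the price of determinism is therefore $\Theta(\log^2 n)$ bits. Our machine derives all push and pop actions from counts of pairs of short blocks, so it needs no annotated stack behavior.
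\end{abstract}

\section{Introduction}

A stack lets a recurrent network keep information intact across arbitrarily long, nested dependencies \citep{Joulin}. The reservoir stack machine (RSM) of \citet{RSM} is a particularly simple model of this kind. A fixed reservoir summarizes the recent input and the top of the stack, and trained readouts decide what to pop, push, and output. RSMs can simulate LR(1)-automata.

Two restrictions remain. The guarantee covers only deterministic context-free languages, and training requires a teacher who supplies the stack actions. \citet{RSM} leave the construction of such actions as a question for future work. For a general grammar, it is not even clear that suitable actions exist. A prefix may have many parses that call for different stack contents, and a wrong pop destroys information for good. This difficulty has motivated networks that simulate a nondeterministic stack by dynamic programming \citep{DuSell20,DuSell23}.

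Here we ask what a single deterministic stack can achieve under the log loss, the criterion by which language models are trained. It turns out that one stack is nearly optimal for \emph{every} context-free source, and we determine how much memory its controller needs.

The argument rests on three ideas. First, a strong statistical association between two short blocks is, with high probability, a certificate about the hidden derivation tree. Such associations never cross, so everything between two associated blocks can safely be popped. Second, the controller carries a random sample of the stack that thins out with depth. This lets it find deeply buried partners without popping on speculation. Third, this sample cannot be avoided. The controller must carry separate evidence about each of $\Theta(\log n)$ distance scales, and for suitable grammars each scale costs $\Theta(\log N)$ bits.

We obtain the following results for words of length $n$, grammars with $N$ nonterminals, and a fixed alphabet.
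\begin{itemize}
\item There are grammars on which every one-stack predictor with $o(\log n\log N)$ bits of control loses at least $1/200$ bit per letter against the optimum (Theorem~\ref{thm:lower}).
\item For every grammar, an RSM with $O(\varepsilon^{-2}\log n\log(Nn))$ binary neurons loses at most $\varepsilon$ bits per letter (Theorem~\ref{thm:upper}). For small constant $\varepsilon$, the two bounds match (Corollary~\ref{cor:tight}).
\item The stack actions of this machine can be obtained from unannotated words by counting (Theorem~\ref{thm:train}).
\end{itemize}

These are asymptotic results with large constants, and we report no experiments. They concern average loss and do not imply exact recognition, which may depend on a single letter.

Section~\ref{sec:background} fixes the models and reviews earlier work. Section~\ref{sec:method} presents the machine, followed by the two bounds (Section~\ref{sec:theory}) and the training procedure (Section~\ref{sec:training}).

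\section{Background and Related Work}
\label{sec:background}

We first define the sources, then the predictors, and then the neural architecture. Logarithms have base two, and $H$ and $I(\cdot\,;\cdot)$ denote entropy and mutual information.

\subsection{Context-Free Sources}

\begin{dfn}[Source and regret]
Let $\Sigma$ be an alphabet of $d\ge2$ letters. A \emph{weighted grammar} has $N$ nonterminals, including a start symbol, and rules $A\to A'A''$ and $A\to a$ with nonnegative weights. The weight of a derivation tree is the product of its rule weights. The \emph{context-free source} of length $n$ draws a tree with $n$ leaves with probability proportional to its weight and emits its yield $X\in\Sigma^n$. We assume that some such tree has positive weight, and we write $P$ for probabilities under the source.

A \emph{predictor} $Q$ assigns to each prefix a distribution of the next letter. With $Q(x)=\prod_tQ(x_t\mid x_{<t})$, its \emph{regret} is $\E\log\big(P(X)/Q(X)\big)$.
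\end{dfn}

The regret is the expected total log loss of $Q$ minus that of the optimal predictor. The definition covers every probabilistic context-free grammar in Chomsky normal form, conditioned on the length of the word.

We say that a \emph{constituent} $\kappa=(A,s,t)$ \emph{occurs} if the tree has a node with label $A$ that spans positions $s,\dots,t$. Because weights factorize, the letters inside and outside this span are independent given that $\kappa$ occurs.

Optimal predictions can be computed with a parse chart \citep{Stolcke}. Probabilistic grammars are also equivalent to probabilistic pushdown automata \citep{Abney}, but the stack of such an automaton is hidden from an observer of the letters. Neither fact yields a predictor that maintains just one stack.

\subsection{Prediction with Limited Memory}

The closest earlier result is due to \citet{Sharan}. For a hidden Markov model with $N$ states, they show that the last $O(\log N/\varepsilon)$ letters suffice for regret $\varepsilon$ per letter, and that this window length is necessary. For grammars, a short memory alone is not enough. On uniform binary palindromes of even length $n$, a predictor with $S$ bits of memory has regret at least $n/2-S$, since it carries at most $S$ bits across the middle. We therefore add a stack and charge only for the control.

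\begin{dfn}[Stack predictor]\label{dfn:stack}
A \emph{stack predictor with $S$ bits} is a deterministic machine with at most $2^S$ states and an initially empty stack of bits. The state determines the number of letters read so far and the next move, which is one of the following:
\begin{itemize}
\item push a given bit and enter a given state;
\item pop a bit and enter a state that depends on it;
\item announce a distribution on $\Sigma$, read a letter, and enter a state that depends on it.
\end{itemize}
On every word of length $n$, the machine must read all letters without popping an empty stack. Its run ends with the last read.
\end{dfn}

The transition table is arbitrary, and any number of moves may occur between two letters. Allowing $2^S$ stack symbols changes $S$ only by a constant factor.

Pushdown gamblers, compressors, and predictors have been compared with other machine classes on individual sequences \citep{Doty,Mayordomo,Cifuentes}. \citet{Hewitt} determine the memory that recurrent networks need for Dyck languages of bounded depth. These works do not bound the regret on general context-free sources.

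\subsection{Reservoir Stack Machines}

We recall the model of \citet{RSM}.

\begin{dfn}[Reservoir stack machine]
A \emph{reservoir} maps a sequence of vectors to a state by iterating $\vec h\gets\sigma(\bm U\vec x+\bm W\vec h)$ from $\vec h=\vec0$. It must have the echo state property, that is, the influence of the initial state must vanish uniformly over time. An \emph{RSM} consists of a reservoir, a stack of vectors, and four readout functions of $(\vec h_t,\vec g)$. Here $\vec h_t$ is the reservoir state of the input so far, and $\vec g$ is that of the current stack, read from bottom to top.

After each input vector, the RSM repeatedly pops $c^{\rm pop}$ symbols and then pushes $c^{\rm push}$ unless it is zero, until both readouts return zero. It then outputs $c^{\rm out}$ and pushes the input vector if $c^{\rm shift}=1$.
\end{dfn}

We interpret the output as the distribution of the next letter, with $c^{\rm out}(\vec0,\vec0)$ for the first letter. We append two auxiliary bits to each input vector, a periodic flag and one bit of a fixed string called the \emph{mask}. Both are the same for all words.

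Suppose that the reservoir states can be written with $m$ bits and that $c^{\rm pop}\le n$. Then an RSM whose loops terminate is a stack predictor with $O(m+\log(dn))$ bits. The control holds the time, the current letter, $\vec h_t$, and $\vec g$, and the stack holds the earlier values of $\vec g$. Lower bounds for Definition~\ref{dfn:stack} thus apply to such RSMs with any reservoir of finite precision.

\subsection{Grammatical Inference and Related Techniques}

Guarantees for learning grammars typically concern restricted families, such as unambiguous NTS grammars \citep{Clark} or random layered grammars \citep{Parley}. We do not restrict the grammar, and we do not attempt to recover it. Mutual information is an old heuristic for unsupervised parsing \citep{Magerman}, and \citet{Yuret} searches for non-crossing links of high mutual information. In our setting, the absence of crossings is proved from the source.

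Several of our tools have well-known ancestors. Cutting a derivation tree into parts with a hole goes back to \citet{Lewis} and is used for tree compression by \citet{Ganardi}. Our stack sample resembles skip lists \citep{Pugh}, sliding-window samples \citep{Babcock}, and the suffix samples that \citet{Francois} use for visibly pushdown languages. The lower bound uses point--line incidence, a standard example of mutual information that cannot be extracted \citep{Chernov}, and the tensorization of maximal correlation \citep{Witsenhausen}. It adds up information over a tree of time intervals, in the spirit of \citet{BarYossef} and \citet{Patrascu}.

\section{Method}
\label{sec:method}

The machine has two integer parameters, a block length $w$ and a sampling rate $K$, with $\log n\le w\le n$ and $1\le K\le n$. We assume $n\ge2$. We pad $X$ with a fixed letter and cut it into $M=\lceil n/w\rceil$ blocks $X^1,\dots,X^M\in\Sigma^w$. For a block $y$ and an interval $I\subseteq\{1,\dots,w\}$, we write $y_I$ for the corresponding subword. Set
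\[
C=4n^2,\qquad \eta=\frac1{5N^2n^8},\qquad \theta=(C/\eta)^2 .
\]
The logarithms of $C$, $1/\eta$, and $\theta$ are all $O(\log(Nn))$. Apart from a bound on $N$, everything the machine knows about the source is contained in one table.

\begin{dfn}[Table and link]
A \emph{table} is a distribution $p$ on $\Sigma^w\times\Sigma^w$ with $p(y,z)=p(z,y)$. It \emph{covers} the source if, for all $y,z$ and all $i,j\in\{1,\dots,M\}$,
\[
p(y,z)\ge P(X^i=y,\,X^j=z)/C\qquad\text{and}\qquad p(y,z)\ge d^{-2w}/C .
\]
We write $p(y_I,z_J)$, $p(y_I)$, and $p(z_J\mid y_I)$ for the marginals and conditionals of $p$ at the indicated positions. Two blocks $y,z$ are \emph{linked} if there are intervals $I,J$ with
\[
p(y_I,z_J)>\theta\,p(y_I)\,p(z_J).
\]
A \emph{link} of $X$ is a pair $(i,j)$ with $i<j$ such that $X^i$ and $X^j$ are linked.
\end{dfn}

Every source has a covering table. It suffices to average the laws of $(X^i,X^j)$ over all $i,j$ and mix the result equally with the uniform distribution.

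Given a list $V$ of at most $n$ blocks, we define a distribution $Q(\cdot\mid V)$ on the next block $z$ by generating $z$ in segments. At each stage, choose the end of the next segment $J$ uniformly among the remaining positions. With probability $1/2$, or always if $V$ is empty, draw $z_J$ from $p(z_J)$. Otherwise choose $y\in V$ and a nonempty interval $I$ uniformly, and draw $z_J$ from $p(z_J\mid y_I)$. Every choice of a segment together with its source has probability at least $1/(2n^4)$. The next-letter probabilities of $Q(\cdot\mid V)$ follow by dynamic programming over the segment ends.

The list $V$ consists of the visible part of a stack of block indices. Draw the mask uniformly from $\{0,1\}^{Mw}$. Let $R_j=K2^{e_j}$, where $e_j$ is the number of leading zeros in the $j$th block of the mask. The $R_j$ are independent, and
\begin{equation}\label{eq:range}
R_j\ge K,\qquad \frac K{2a}\le\Pr[R_j\ge a]\le\frac Ka\quad\text{for }K<a\le n .
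\end{equation}
The \emph{depth} of a stack entry is the number of entries above it. An entry is \emph{visible} if it is the top, or if its depth is at most $R_k$, where $k$ is the entry directly above it. Algorithm~\ref{alg:main} gives the dynamics, which are deterministic once the mask is fixed.

\begin{algorithm}
\caption{Prediction with a sampled stack.}\label{alg:main}
\begin{algorithmic}[1]
\State Start with an empty stack.
\For{$j\gets1,\dots,M$}
\State Let $V$ be the list of blocks $X^i$ for all visible entries $i$.
\State Read $X^j$, predicting its letters according to $Q(\cdot\mid V)$.
\While{$(i,j)$ is a link for some visible entry $i$ other than the top}
\State Pop one entry.
\EndWhile
\State Push $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

For illustration, take a random word, followed by $D$ blocks of unrelated noise, followed by the reversal of the first word, all without markers. When the reversal begins, its partners lie under the noise and are mostly invisible. Each is visible with probability about $K/D$, so the machine finds one after about $D/K$ blocks. It then pops the noise, and all later partners lie close to the top. The machine has missed about one block for every $K$ that it popped. Since no block is popped twice, such misses affect only an $O(1/K)$ fraction of the word.

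To run Algorithm~\ref{alg:main} on an RSM, we store entry $j$ as a \emph{frame}. The frame contains $X^j$ and a list of the other blocks that are visible when $j$ is on top, each with a counter that holds $R_k$ minus its depth. A new frame is computed from the top frame: decrease all counters by one, drop the negative ones, and add the top frame's own block with counter $R_j-1$. We keep at most $B=\lceil12K\log n\rceil$ list items and speak of an \emph{overflow} if more would be needed. A frame then has $f=O(Bw\log d)$ bits.

We encode letters, with their mask bit and an end-of-block flag, as nonzero binary vectors on $O(\log d)$ coordinates. Frames are nonzero binary vectors on $O(f)$ other coordinates. The reservoir is a linear delay line that holds the letter coordinates of the last $w$ vectors and the frame coordinates of the last two. Its matrix $\bm W$ is nilpotent, so it has the echo state property. It has $O(Kw\log n\log d)$ neurons with binary values.

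On the stack, every frame is followed by one letter that serves as a separator. The readouts are as follows.
\begin{itemize}
\item $c^{\rm pop}=2$ if the flag is set, the top symbol is a letter, and the list of the frame below it contains a block linked to the current block. Otherwise $c^{\rm pop}=0$.
\item $c^{\rm push}$ is the new frame if the flag is set, the top symbol is not a frame, and the condition for popping fails. Otherwise it is zero.
\item $c^{\rm shift}$ equals the flag.
\item $c^{\rm out}$ is the next-letter distribution of $Q(\cdot\mid V)$, with $V$ taken from the topmost frame.
\end{itemize}
All four are functions of $(\vec h_t,\vec g)$. Unless an overflow occurs, this RSM carries out Algorithm~\ref{alg:main} exactly.

\subsection{Theory}
\label{sec:theory}

We first prove that a small controller cannot predict all context-free sources, whatever it does with its stack. We then prove that the machine above succeeds with memory of the same order.

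The lower bound needs a dependence that is strong but cannot be detected from a short summary. Let $q=2^r$. We call $(y_1,y_2),(z_1,z_2)\in\F_q^2$ \emph{incident} if $y_2+z_2=y_1z_1$. In a uniformly random incident pair, each point is uniform on $2r$ bits, and the two share $r$ bits of information.

\begin{lem}\label{lem:test}
Let $Y=(Y_0,\dots,Y_k)$ and $Z=(Z_0,\dots,Z_k)$ be finite random variables. Assume that $(Y_a,Z_a)$ is a uniform incident pair for each $a\ge1$, and that these pairs, $Y_0$, and $Z_0$ are mutually independent. Let $s$ be a finite random variable that is independent of $Z$ given $Y$. Then the total variation distance between the law of $(s,Z)$ and the product of its marginals is at most
\[
2^{-r/4}+\frac{2\,(I(s;Y)+1)}r .
\]
\end{lem}

\begin{proof}
Let $\bm A$ be the incidence matrix. Each point has $q$ neighbors. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. Hence $\bm A\bm A^\top=q\bm I+\bm 1\bm 1^\top-\bm D$, where $\bm D$ is block diagonal with all-one blocks and thus positive semidefinite. So $\bm A/q$ preserves constants and has norm at most $q^{-1/2}$ on their orthogonal complement. The operator $Tf=\E[f(Y)\mid Z]$ is a tensor product of such matrices with the average over $Y_0$. Therefore $\|Tf\|_2\le2^{-r/2}\|f\|_2$ whenever $\E f(Y)=0$, with norms taken under the laws of $Z$ and $Y$.

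For each value of $s$, let $f_s(y)=\Pr[Y=y\mid s]/\Pr[Y=y]$. Then $Tf_s$ is the density of $Z$ given $s$ with respect to the law of $Z$. Write $f_s=f_s'+f_s''$, where $f_s'$ keeps the values that are at most $2^{r/2}$. We have $\|f_s'\|_2\le2^{r/4}$. Subtracting the means of both parts gives
\[
\|Tf_s-1\|_1\le2^{-r/4}+2\|f_s''\|_1 .
\]
The average of $\|f_s''\|_1$ over $s$ equals $\Pr[\log f_s(Y)>r/2]$. The variable $\log f_s(Y)$ has mean $I(s;Y)$. Its negative part has mean at most one, because $x\log(1/x)\le1$. By Markov's inequality, the probability is at most $2(I(s;Y)+1)/r$. The total variation distance is half the average of $\|Tf_s-1\|_1$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:lower}
Let $L$ be sufficiently large, let $r\ge L$, and let $n=2rL3^L$. There is a binary context-free source of length $n$ with at most $2^{5r}$ nonterminals on which every stack predictor with $S\le rL/100$ bits has regret at least $n/200$.
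\end{thm}

\begin{proof}
The source occasionally makes the last third of an interval depend on its first third. To profit from this, a predictor has to pop what it stored during the middle third. We show that it can afford this only for few intervals, and that it cannot tell which intervals are the right ones.

\paragraph{Step 1: The source.}
Put $b=rL$ and $\pi=1/(6L)$. Cut the word into $3^L$ \emph{chunks} of $2b$ bits, each encoding $L$ points of $\F_q^2$. The chunks are the leaves of a complete ternary tree. An internal node $v$ has children $v1,v2,v3$, covers $|v|$ chunks, and spans the subword $X_v$. Let $\omega(v)=|v|/3^L$. Sums over $v$ range over internal nodes, so $\sum_v\omega(v)=L$.

Each internal node is \emph{active} independently with probability $\pi$. Let $\act$ be the set of active nodes. For a node $u$ in the subtree of $v1$, let $u^*$ be its mirror image in the subtree of $v3$. We say that $v$ \emph{pairs} a chunk $c$ of $v1$ with $c^*$ if $v$ is the lowest active ancestor of both. Given $\act$, paired chunks have contents $y_1\cdots y_L$ and $z_L\cdots z_1$, where the $(y_a,z_a)$ are independent uniform incident pairs. Unpaired chunks are uniform, and all these choices are independent.

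We now give a grammar for this distribution. For a leaf $u$, the nonterminal $E_u$ derives a uniform chunk. For an internal node $u$, we use the following rules, with weights other than one in parentheses:
\[
E_u\to A_u\ (\pi),\qquad E_u\to O_u\ (1-\pi),\qquad O_u\to E_{u1}E_{u2}E_{u3},\qquad A_u\to T_{u,u1}.
\]
For $u$ in the subtree of $v1$, the nonterminal $T_{v,u}$ derives the stretch from the start of $u$ to the end of $u^*$. It assumes that $v$ is active and that all nodes strictly between $v$ and $u$ or $u^*$ are inactive. Let $T'=E_{v2}$ if $u$ ends where $v1$ ends. Otherwise let $T'=T_{v,u'}$, where $u'$ is the largest node that starts directly after $u$. All proper ancestors of $u'$ are proper ancestors of $u$, so the assumption carries over. For an internal node $u$, the rules are
\[
T_{v,u}\to T_{v,u1}\ \big|\ A_uT'A_{u^*}\ \big|\ A_uT'O_{u^*}\ \big|\ O_uT'A_{u^*},
\]
with weights $(1-\pi)^2$, $\pi^2$, $\pi(1-\pi)$, and $\pi(1-\pi)$. For a leaf $u$, the nonterminal $T_{v,u}$ wraps $L$ nested uniform incident pairs around $T'$. The grammar is acyclic. Binarizing it and removing unit rules leaves $O(L^23^Lq^3r)\le2^{5r}$ nonterminals.

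A node pairs a given chunk of its first child with probability at least $\pi(1-2L\pi)=2\pi/3$. Each pair of chunks lowers the conditional entropy by $b$ bits, and $b\sum_v|v|/3=Ln/6$. Hence
\begin{equation}\label{eq:entropy}
H(X)\le H(\act)+H(X\mid\act)\le3^L+n-n/54 .
\end{equation}

\paragraph{Step 2: Surviving chunks.}
Fix a stack predictor with $S\le b/100$ bits and finite regret. Its stack height never exceeds $2^S$. Indeed, for any configuration, consider the last earlier configuration at each smaller height. If two of these had the same state, no letter would be read between them, and the moves between them would repeat forever.

The \emph{phase} of a chunk $c$ runs from the configuration just after the previous chunk has been read, or from the initial configuration, to the one just after $c$ has been read. Both ends are included. Let $\low(c)$ be the least height in this phase, and let $s_c$ be the state when it is first attained. A chunk $c$ of a node $u$ \emph{survives} $u$ if $\low(c)\le\low(c')$ for all later chunks $c'$ of $u$. Equivalently, the machine, started in $s_c$ with an empty stack, reaches the end of $u$ without popping the empty stack.

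Let $\delta(u)$ be the fraction of the chunks of $u$ that survive $u$. It equals one for leaves. Let $\varphi(v)$ be the fraction of the chunks of $v2$ that survive $v2$ but not $v$. Then
\[
\delta(v)\le\tfrac13\big(\delta(v1)+\delta(v2)+\delta(v3)-\varphi(v)\big).
\]
Multiplying by $\omega(v)$ and summing, the $\delta$ terms telescope, and we get $\sum_v\omega(v)\varphi(v)\le3$. The same inequality, together with a bound on the variance of three numbers, gives
\[
\tfrac13\big(\delta(v1)^2+\delta(v2)^2+\delta(v3)^2\big)-\delta(v)^2\ge\tfrac16\big(\delta(v1)-\delta(v2)\big)^2 .
\]
This telescopes to $\sum_v\omega(v)(\delta(v1)-\delta(v2))^2\le6$. Put $\Delta(v)=|\delta(v1)-\delta(v2)|+\varphi(v)$. By Cauchy--Schwarz, every input word satisfies
\begin{equation}\label{eq:budget}
\sum_v\omega(v)\Delta(v)\le3+\sqrt{6L}.
\end{equation}

\paragraph{Step 3: Any gain is paid for by $\Delta$.}
Define the gain $G=\sum_t\log\big(2Q(X_t\mid X_{<t})\big)$, so that the regret is $n-H(X)-\E G$. Let $G_v$ be the part of this sum that belongs to the right chunks of the pairs of $v$. Given $\act$, every bit outside the right chunks is uniform and independent of its past, so its term has nonpositive mean. Hence $\E G\le\sum_v\E G_v$.

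Given $\act$ and the past, a right chunk is uniform on $2^b$ values, so it contributes at most $b$ in expectation. A node is active and has an active proper ancestor with probability at most $\pi/6$. Such nodes contribute at most $(\pi/6)\,Ln/6=n/216$ in total.

For the remaining nodes, let $\E_v^1$ denote expectation given that $v$ is active and none of its proper ancestors is. Let $\E_v^0$ denote expectation given that neither $v$ nor any ancestor is active. The second condition has probability at least $5/6$. We claim that
\begin{equation}\label{eq:gain}
\E_v^1G_v\le b+b\,|v|\,\E_v^1\Delta(v).
\end{equation}
Fix $\act$ and the contents of all chunks that $v$ does not pair. This fixes $X_{v2}$ and the configuration at the start of $v$. The content $Z$ of the right chunks paired by $v$ remains uniform. We construct a prefix-free description $\Gamma$ that allows us to replay the predictions in $v3$. Its first bit selects one of two cases.

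If some chunk $c$ of $v2$ survives $v$, then $\Gamma$ contains $s_c$, and the replay starts from this state with an empty stack.

Otherwise, let $c_1<\dots<c_k$ be the chunks of $v1$ that survive $v1$. For each of them, $\Gamma$ contains $s_{c_a}$, $\low(c_a)$, the content of $c_a$, and a continuation bit. This takes at most $2S+2b+2\le3b$ bits per chunk. These records determine the configuration at the end of $v1$, as follows.
\begin{itemize}
\item The chunk $c_1$ minimizes $\low$ in $v1$. So the stack up to height $\low(c_1)$ is unchanged since the start of $v$.
\item The record of $c_a$ determines the state and the stack above height $\low(c_a)$ at the end of its phase.
\item The chunk $c_{a+1}$ minimizes $\low$ among the chunks of $v1$ after $c_a$. So the stack up to height $\low(c_{a+1})$ does not change between the end of $c_a$ and the end of $v1$.
\item The chunk $c_k$ is the last chunk of $v1$.
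\end{itemize}
In this case $\varphi(v)=\delta(v2)$, and thus $k=\delta(v1)|v|/3\le\Delta(v)|v|/3$. In both cases, $|\Gamma|\le b+b|v|\Delta(v)$.

Each possible value $\gamma$ of $\Gamma$ defines a distribution $Q_\gamma$ on the values of $Z$ by replay, where we predict uniformly if the replay gets stuck. We have $2^{G_v}=2^{|Z|}Q_\Gamma(Z)$. As $Z$ is uniform, Kraft's inequality gives
\[
\E\,2^{G_v-|\Gamma|}\le\sum_\gamma2^{-|\gamma|}\,\E\big[2^{|Z|}Q_\gamma(Z)\big]\le1 .
\]
Jensen's inequality yields $\E G_v\le\E|\Gamma|$, and averaging over what we fixed proves \eqref{eq:gain}. Since $\pi b3^L=n/(12L)$, we obtain
\begin{equation}\label{eq:total}
\E G\le\frac n{216}+\frac n{12L}\Big(1+\sum_v\omega(v)\,\E_v^1\Delta(v)\Big).
\end{equation}

\paragraph{Step 4: The predictor cannot tell whether $v$ is active.}
Under $\E_v^0$ and $\E_v^1$, the set $\act\setminus\{v\}$ and the word up to the end of $v2$ have the same joint law. They determine $\delta(v1)$ and $\delta(v2)$. So $\E_v^1\Delta(v)-\E_v^0\Delta(v)$ is the average, over the chunks $c$ of $v2$, of the change in the probability that $c$ fails to survive $v$. This event is a function of $s_c$, $X_{v2}$, and $X_{v3}$.

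Condition on $\act\setminus\{v\}$ and $X_{v2}$. If $v$ is active, Lemma~\ref{lem:test} applies to $Y=X_{v1}$, $Z=X_{v3}$, and $s=s_c$. If $v$ is inactive, $s_c$ and $X_{v3}$ are independent and have the same marginals as before. The change in probability is therefore at most $2^{-r/4}+2(I_{c,v}+1)/r$, where $I_{c,v}=I(s_c;X_{v1}\mid X_{v2},\act)$ is computed under $\E_v^0$.

Let $W_{c,v}$ be the part of $X_{v2}$ up to and including $c$. Under $\E_v^0$, the rest of $X_{v2}$ is independent of $(s_c,X_{v1})$ given $W_{c,v}$ and $\act$. We may thus replace $X_{v2}$ by $W_{c,v}$ in $I_{c,v}$. The condition of $\E_v^0$ depends only on $\act$, so
\[
I_{c,v}\le\tfrac65\,I(s_c;X_{v1}\mid W_{c,v},\act),
\]
with the right side computed under the source itself.

Now fix $c$ and let $v$ range over the nodes whose middle child contains $c$. The intervals $v1$ are disjoint, and $W_{c,v}$ is everything from the end of $v1$ through $c$. Expand the information that $s_c$ holds about the word by the chain rule, going backwards from $c$. All the terms above appear in this expansion, so $\sum_vI_{c,v}\le\frac65H(s_c)\le\frac65S$.

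Each pair $(c,v)$ enters $\sum_v\omega(v)\Delta(v)$ with weight $3^{1-L}$, and there are $3^L$ chunks. Moreover, $\E_v^0\Delta(v)\le\frac65\E\Delta(v)$. With \eqref{eq:budget} and $r\ge L$, we get
\[
\sum_v\omega(v)\,\E_v^1\Delta(v)\le\frac65\big(3+\sqrt{6L}\big)+L\Big(2^{-r/4}+\frac2r\Big)+\frac{36\,S}{5\,r}\le0.072\,L+O(\sqrt L).
\]
By \eqref{eq:entropy} and \eqref{eq:total}, the regret is at least
\[
n\Big(\frac1{54}-\frac1{216}-0.006-O(L^{-1/2})\Big),
\]
which exceeds $n/200$ for large $L$.
\end{proof}

We turn to the positive result. It makes no assumption on ambiguity, depth, or rule weights.

\begin{thm}\label{thm:upper}
Consider any context-free source of length $n$ with $N$ nonterminals, and any table that covers it. The RSM of Section~\ref{sec:method} has $O(Kw\log n\log d)$ binary neurons, and its regret, averaged over the mask, is
\[
O\Big(\frac{n\log(Nn)}w+\frac{n\log d}K\Big).
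\]
The implied constants are absolute. In particular, some fixed mask attains this bound.
\end{thm}

\begin{proof}
We have already counted the neurons. To bound the regret, we cut the derivation tree into pieces that each touch at most two blocks. We show that every link comes from a piece, that few links are missed, and that overflows are rare. Then we add up the losses.

\paragraph{Step 1: Arcs and pieces.}
Call the first position of block $j$ the \emph{mark} $j$. The \emph{mark set} of a node of the derivation tree is the set of marks in its span. The distinct nonempty mark sets are intervals that form a full binary tree with the $M$ singletons as leaves. We call $(i,j)$, with $0\le i<j\le M$, an \emph{arc} if $\{i+1,\dots,j\}$ is a mark set. There are $2M-1$ arcs. Two mark sets are nested or disjoint, so arcs do not \emph{cross}: there are no arcs $(i,j)$ and $(i',j')$ with $i<i'<j<j'$.

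The nodes with mark set $\{i+1,\dots,j\}$ form a path. If $j=i+1$, the \emph{piece} of the arc $e=(i,j)$ is the span of the highest node of this path, and its \emph{type} $\tau_e$ is the constituent of that node. Otherwise, the piece is the span of the highest node minus the span of the lowest node, and $\tau_e$ consists of both constituents. In either case, the piece is the union of an interval $I_e$ of block $i$ and an interval $J_e$ of block $j$. Either may be empty, and $I_e$ is empty if $i=0$. Let $\alpha_e$ and $\beta_e$ be their contents. The pieces partition the positions $1,\dots,n$.

Let $\Xi$ be the list of all types. A tree with a given $\Xi$ is obtained by choosing a subtree for each piece of the first kind and a subtree with one hole for each piece of the second kind, with the prescribed labels and spans. The rules that join these parts are fixed by $\Xi$. The choices are otherwise unconstrained, because mark sets depend only on spans. Given $\Xi$, the parts are therefore independent, each with probability proportional to its weight. A part has the same law if we condition only on the occurrence of the constituents in its own type. Hence
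\begin{equation}\label{eq:factor}
P(X\mid\Xi)=\prod_eP(\alpha_e,\beta_e\mid\tau_e).
\end{equation}
Here and below, a subword inside $P$ or $p$ refers to its own positions, and a constituent or type inside $P$ stands for the event that its constituents occur.

\paragraph{Step 2: Every link is an arc.}
Call the derivation tree \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(a)] $P(\kappa,\kappa')\ge\eta$ for all occurring constituents $\kappa,\kappa'$, including $\kappa=\kappa'$.
\item[(b)] $P(\kappa,\alpha,\beta)\ge\eta\,p(\alpha,\beta)$ for every occurring $\kappa$ and all $\alpha=X^i_I$, $\beta=X^j_J$ with $i<j$ and nonempty intervals $I,J$.
\end{itemize}
There are at most $N^2n^4$ choices of $(\kappa,\kappa')$ and at most $4Nn^6$ choices of $(\kappa,i,I,j,J)$. Each causes a violation with probability at most $\eta$. For (b), this follows by summing $P(\kappa,\alpha,\beta)<\eta\,p(\alpha,\beta)$ over the violating contents. So the tree is regular with probability at least $1-n^{-2}$.

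Suppose that the tree is regular and that $(i,j)$ is not an arc, where $1\le i<j\le M$. Let $\nu$ be the smallest mark set that contains $\{i+1,\dots,j\}$. Its left child contains $i+1$, its right child contains $j$, and $\nu$ also contains $i$ or $j+1$. In the first case, a node whose mark set is the left child spans all of block $i$ and nothing of block $j$. In the second case, a node whose mark set is the right child spans all of block $j$ and nothing of block $i$.

In both cases, the two blocks are independent given the constituent $\kappa$ of that node. For all nonempty $\alpha=X^i_I$ and $\beta=X^j_J$, conditions (b) and (a) and the covering property give
\[
p(\alpha,\beta)\le\frac{P(\kappa,\alpha,\beta)}\eta=\frac{P(\kappa,\alpha)\,P(\kappa,\beta)}{\eta\,P(\kappa)}\le\frac{P(\alpha)\,P(\beta)}{\eta^2}\le\theta\,p(\alpha)\,p(\beta).
\]
So $(i,j)$ is not a link. For a regular tree, all links are thus arcs, and no two links cross.

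\paragraph{Step 3: Few links are missed.}
In this step and the next, we fix the word and study Algorithm~\ref{alg:main} with a random mask and no limit on the frame size.

An entry $k$ is \emph{consulted} in round $j$ if, at the start of the round, it lies directly above an entry $i$ such that $(i,j)$ is a link. The pops of a round depend only on the values $R_k$ of consulted entries. If such an $i$ is visible at depth $a$, it stays visible as its depth decreases, so all $a$ entries above it are popped. Call a round \emph{deep} if it consults some $k$ for the first time and the entry below $k$ has depth $a>K$. Let $D$ be the number of deep rounds.

Reveal each $R_k$ only when $k$ is first consulted. The values revealed before round $j$ determine the stack and whether the round is deep. If it is, fix an entry $k$ as in the definition. Its value $R_k$ is still independent of the past. By \eqref{eq:range}, the round pops at least $a\cdot K/(2a)=K/2$ entries in conditional expectation. There are at most $M$ pops in total, so
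\begin{equation}\label{eq:deep}
\E D\le2M/K .
\end{equation}

Now assume that links do not cross. Call a link $(i,j)$ \emph{missed} if $i$ is not a visible entry at the start of round $j$. We claim that either round $j$ is deep, or $i$ is the smallest index linked to $j'$ for some deep round $j'$.

First, $i$ is still on the stack. Had it been popped in a round $j'<j$, there would be a link $(i',j')$ with $i'<i<j'<j$, which crosses $(i,j)$. Let $k$ be the entry directly above $i$, and let $j'\le j$ be the first round that consults $k$. Then $i$ is invisible at the start of round $j'$. For $j'=j$ this is our assumption, and for $j'<j$ it holds because $k$ was not popped. So the depth of $i$ exceeds $R_k\ge K$, and round $j'$ is deep. If $j'<j$, then $(i,j')$ is a link, and any link $(i',j')$ with $i'<i$ would cross $(i,j)$. This proves the claim.

Each deep round therefore accounts for one right block and at most one left block of missed links. Since the pieces are disjoint, every regular tree satisfies
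\begin{equation}\label{eq:missed}
\sum_{e\text{ missed}}\min(|I_e|,|J_e|)\le2wD .
\end{equation}

\paragraph{Step 4: Overflows are rare.}
Fix a round and a sequence $s=(k_0,\dots,k_h)$. Let $F_s$ be the event that the stack after this round is $s$, with $k_0$ on top. On $F_s$, the number of visible entries below the top is
\[
Y_s=\sum_{a=1}^h\bm1[R_{k_{a-1}}\ge a].
\]
This is a sum of independent indicators with mean at most $K(1+\ln n)\le B/6$. For such sums, $\Pr[Y_s\ge B]\le2^{-B}$ whenever $B\ge6\,\E Y_s$ \citep[Theorem~4.4]{Mitzenmacher}.

The stack itself depends on the mask, but in a favorable direction. On $F_s$, an entry $k$ of $s$ has never been popped. So whenever it was consulted, the entry below it stayed invisible throughout the round. Lowering $R_k$ then changes no pop. Thus $F_s$ is a decreasing event in the variables $R_k$ with $k$ in $s$, while $\{Y_s\ge B\}$ is increasing in them and depends on nothing else.

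By the inequality of \citet{Harris}, an increasing and a decreasing event of independent variables are nonpositively correlated. Applying it conditionally on the other variables gives $\Pr[F_s,\,Y_s\ge B]\le2^{-B}\Pr[F_s]$. We sum over $s$ and over the rounds. An overflow has probability at most $M2^{-B}\le n^{-2}$.

\paragraph{Step 5: The regret.}
Since $H(X)\ge H(X\mid\Xi)$, the regret is at most $\E\log\big(P(X\mid\Xi)/Q(X)\big)$. Suppose that the tree is regular and no overflow occurs. By \eqref{eq:factor}, condition (a), and the covering property,
\[
P(X\mid\Xi)\le\prod_e\frac C\eta\,p(\alpha_e,\beta_e).
\]
We bound $Q(X)$ from below by one way of generating $X$. Use the nonempty intervals $I_e$ and $J_e$ as segments and leave the padding unconstrained. For $e=(i,j)$, draw $\alpha_e$ from its marginal. Draw $\beta_e$ from $p(\beta_e\mid\alpha_e)$ if $I_e$ is nonempty and $i$ is visible at the start of round $j$, and from its marginal otherwise. There are fewer than $4M$ segments, so
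\[
\log\frac{P(X\mid\Xi)}{Q(X)}\le2M\log\frac C\eta+4M\log(2n^4)+\sum_{e\text{ invisible}}\log\frac{p(\alpha_e,\beta_e)}{p(\alpha_e)\,p(\beta_e)} .
\]
The sum ranges over the arcs $(i,j)$ with $i\ge1$ for which $i$ is not visible at the start of round $j$. If such an arc is not a link, its term is at most $\log\theta$. Otherwise it is a missed link. The ratio is then at most both $1/p(\alpha_e)$ and $1/p(\beta_e)$, so its term is at most $\log C+\min(|I_e|,|J_e|)\log d$. By \eqref{eq:missed}, the right side is at most
\[
O(M\log(Nn))+2wD\log d .
\]
By \eqref{eq:deep} and $M\le2n/w$, its expectation has the claimed order.

The remaining outcomes have probability at most $2n^{-2}$. On them we use $P(X\mid\Xi)\le1$ and $Q(z\mid V)\ge d^{-w}/(2wC)$, which holds for every $V$. They contribute $O\big((\log d+\log n)/n\big)$, which the claimed bound absorbs.
\end{proof}

For a fixed grammar, the choices $K=\lceil\log n\rceil$ and $w=K^2$ give regret $O(n/\log n)$ with $O(\log^4n)$ neurons. So the excess loss per letter tends to zero with a reservoir of polylogarithmic size. At constant accuracy, the two theorems determine the memory up to a constant factor.

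\begin{cor}\label{cor:tight}
Fix $0<\varepsilon<1/200$. Let $L$ be large, $L\le r\le3^L$, $n=2rL3^L$, and $N=2^{5r}$. Let $S^*$ be the least $S$ such that every binary context-free source of length $n$ with at most $N$ nonterminals has a stack predictor with $S$ bits and regret at most $\varepsilon n$. Then
\[
S^*=\Theta(\log n\,\log N).
\]
For $r=L$, we have $N=n^{\Theta(1)}$ and $S^*=\Theta(\log^2n)$.
\end{cor}

\begin{proof}
Here $\log n=\Theta(L)$ and $\log(Nn)=\Theta(r)$. Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with $w=\Theta(\log(Nn)/\varepsilon)$ and $K=\Theta(1/\varepsilon)$, fix a good mask, and convert the RSM into a stack predictor as in Section~\ref{sec:background}.
\end{proof}

\subsection{Training}
\label{sec:training}

All four readouts are explicit functions of the table, so training only has to produce a table that covers the source. Given $T$ words, count the block pairs $(X^i,X^j)$ over all words and all $i,j\in\{1,\dots,M\}$, and set
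\[
\hat p(y,z)=\frac{\operatorname{count}(y,z)}{2TM^2}+\frac1{2d^{2w}} .
\]
We do not need to know which pairs belong together. The unrelated pairs dilute the related ones only by a polynomial factor, which the constant $C$ already allows for.

\begin{thm}\label{thm:train}
Let $0<\rho<1$. If the words are independent samples of the source and $T\ge8d^{2w}\ln(n^2d^{2w}/\rho)$, then $\hat p$ covers the source with probability at least $1-\rho$.
\end{thm}

\begin{proof}
The table is symmetric and at least $d^{-2w}/2$ everywhere. Fix $i,j,y,z$ and let $\mu=P(X^i=y,X^j=z)$. If $\mu<d^{-2w}$, then $\hat p(y,z)\ge\mu/2$. Otherwise, by the Chernoff bound, the event occurs in at least $T\mu/2$ words except with probability $e^{-T\mu/8}\le\rho/(n^2d^{2w})$. In that case, $\hat p(y,z)\ge\mu/(4M^2)\ge\mu/C$. A union bound completes the proof.
\end{proof}

For regret $\varepsilon n$, the sample size and the training time are $(Nn)^{O(\log d/\varepsilon)}\log(2/\rho)$. Running Algorithm~\ref{alg:main} with $\hat p$ then labels any word with pop, push, and shift actions. These are the annotations that the training scheme of \citet{RSM} requires from a teacher, here for the task of prediction. Steps 2 and 3 of the proof of Theorem~\ref{thm:upper} also show that they respect the hidden tree. On a fresh word, with probability at least $1-n^{-2}$, every pop is triggered by an arc, and no block is popped while it still has an arc to a later block.

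\section{Conclusion}

The gap between deterministic and general context-free languages does not carry over to average prediction loss. One deterministic stack, controlled by a delay-line reservoir, predicts every context-free source nearly optimally, and its actions can be computed from raw words. What determinism costs is memory in the controller. At constant accuracy, hidden Markov models need a window of order $\log N$, whereas grammars need a stack and a controller of order $\log n\log N$.

The results have clear limits. A small loss per letter permits errors on rare dependencies, as \citet{Sharan} stress for hidden Markov models. Our readouts are nonlinear and rely on a table whose size is exponential in $1/\varepsilon$. The lower bound uses grammars that grow with the word length, and it does not settle the dependence on $\varepsilon$.

It remains open how much control a single fixed grammar can require, and whether the factor $\varepsilon^{-2}$ can be reduced. It would also be useful to know whether the table can be replaced by a compact trained score for pairs of blocks while the stack actions remain safe.

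\end{document}
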